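# Optimal Approximation to Smooth Functions by Swish Networks with Prescribed Linear Weight Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

Network compression replaces dense weight matrices by low-rank, sparse, weight-shared or otherwise structured ones. Approximation guarantees for these methods have been obtained one at a time, often with a structure designed for the proof. We prove a single theorem for prescribed linear structures. Confine each hidden weight matrix of a Swish network on $[0,1]^d$ to an arbitrary linear space, leaving the input layer, the output layer and the biases free. Suppose that the dimensions of these spaces add up to $P$, at least $100d$ per neuron, and that either there are two hidden layers or every space contains the identity. Then the best worst-case error on the Hölder ball of smoothness $\beta$, with parameters chosen continuously in the target, has exact order $P^{-\beta/d}$. The constants do not depend on the spaces, the width or the depth. This result does not bound the weights. At the price of logarithmic factors in the rate and in the threshold for $P$, the weights can be bounded by $N^{O(\log N)}$, where $N$ is the number of neurons. Under this bound and at fixed depth, the rate is optimal up to logarithmic factors even without continuity.

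## 1. Introduction

Universal approximation theory describes how the accuracy of a neural network depends on its size. For functions of smoothness $\beta$ in $d$ variables, no method with $P$ continuously selected parameters has worst-case error of smaller order than $P^{-\beta/d}$ (DeVore et al., 1989). Suitably designed networks attain this order (Mhaskar, 1996; Liu et al., 2026).

In a compressed network, the design is usually dictated by hardware or by chance. A weight matrix may be required to have low rank, to vanish outside a mask, to repeat its entries according to a hash function (Chen et al., 2015), or to admit a fast multiplication algorithm (Dao et al., 2022). Li et al. (2025) observed that pruning, quantization and distillation each have some support from approximation theory, and they supplied such support for low-rank compression. They proved that Swish networks of constant depth and width $O(\varepsilon^{-d/\beta})$ reach accuracy $\varepsilon$, with rank at most one third of the width when $\beta>2$.

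Their program raises a broader question: **which compression schemes use their parameters optimally?** Counting parameters gives only a lower bound on the error. A mask of large girth contains no dense block, and a generic linear space of small dimension contains no nonzero matrix that is very sparse or of small rank. The usual constructions cannot be placed directly inside such structures.

We show that, under two mild conditions, every linear structure is optimal. The conditions are that there are at least $100d$ free hidden weights per neuron, and that each layer allows the identity matrix when there are more than two hidden layers. Neither can simply be dropped (Remark 4.6). Our contributions are the following.

- Under these conditions, the error with continuous parameter selection has exact order $P^{-\beta/d}$. In the $C^s$ norm, $s<\beta$, it has exact order $P^{-(\beta-s)/d}$. The constants are uniform over structures, widths and depths.
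- With polylogarithmically many free weights per neuron, the uniform rate holds up to logarithmic factors with quasi-polynomial weights. The weights are polynomial when all layers use the same mask.
- Every space of $N\times N$ matrices of dimension $q\ge CN\log^2N$ yields all $m\times K$ matrices, for some $m,K$ with $mK\ge cq/\log^2N$, after deleting rows and deleting or merging columns.

## 2. Related Works

### 2.1. Universal Approximation

Mhaskar (1996) obtained the rate $W^{-\beta/d}$ for one hidden layer of $W$ smooth neurons, by producing polynomials as limits of networks. For dense networks with smooth activations, Liu et al. (2026) obtained the uniform rate $W^{-2\beta/d}$ with six hidden layers and polynomial weights. When the depth $L$ grows, discontinuous parameter selection gives faster rates (Yarotsky, 2018). For dense ReLU networks with bounded weights, the sharp order is then $(W^2L^2\log W)^{-\beta/d}$ (Nagler, 2026). We do not study this additional gain. All these constructions are free to choose which entries of the weight matrices they use.

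### 2.2. Approximation Theory for Compressed Networks

Near-optimal rates for sparse networks, such as those of Yarotsky (2017), use a mask chosen by the proof. Gadhikar et al. (2023) embed a given network in a wider one with an independent random mask, using several copies of each neuron. Universality is known for low displacement rank (Zhao et al., 2017), for Toeplitz and Hankel matrices (Liu et al., 2022), and for diagonal plus low-rank matrices (Chen et al., 2026).

The formulation closest to ours is that of Zhang (2026), who confines all parameters of a ReLU network to an affine space. For $\beta\le1$, he determines the rate attained by the *best* architecture and affine space of given sizes, with discontinuous selection. We ask for the rate attained by *each* prescribed linear space. We know of no earlier optimal rate of this kind, even for arbitrary masks.

## 3. Preliminaries

### 3.1. Notations

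Let $\Omega=[0,1]^d$ and $[n]=\{1,\dots,n\}$. The norm $\|\cdot\|_\infty$ is the largest absolute entry of a vector or matrix, or the supremum of the absolute value of a function on $\Omega$. The norm $\|\cdot\|_2$ is the Euclidean or Frobenius norm, and $\|f\|_{C^s}=\max_{|\nu|\le s}\|\partial^\nu f\|_\infty$. Row $a$ of a matrix $Z$ is $Z_a$. The positive constants $c,C$ depend only on $d$ and $\beta$, and may change from line to line.

A *mask* is the space of all matrices supported on a given set of positions. Order the positions of a matrix row by row. A position is a *pivot* of a matrix space if some member has its first nonzero entry there. By Gaussian elimination, the number of pivots equals the dimension, and the entries at the pivots can be prescribed arbitrarily.

### 3.2. Structured Swish Network

The Swish function is $\rho(z)=z/(1+e^{-z})$, applied entrywise.

**Definition 3.1.** Let $W,L\ge2$. A *linear structure* is a tuple $\mathcal S=(\mathcal S_2,\dots,\mathcal S_L)$ of linear subspaces of $\mathbb R^{W\times W}$. It is *admissible* if $L=2$, or if every $\mathcal S_\ell$ contains the identity matrix $\mathrm{Id}$. Put
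$$P=\sum_{\ell=2}^L\dim\mathcal S_\ell,\qquad N=LW.$$
An *$\mathcal S$-network* is a function $nn_\theta(x)=\omega^\top y_L+\omega_0$, where
$$y_1=\rho(Ux+b_1),\qquad y_\ell=\rho(A_\ell y_{\ell-1}+b_\ell),\qquad A_\ell\in\mathcal S_\ell .$$
The parameters $U\in\mathbb R^{W\times d}$, $b_\ell,\omega\in\mathbb R^W$ and $\omega_0\in\mathbb R$ are unconstrained. The vector $\theta$ lists all matrix entries and biases.

Any structure becomes admissible after adding to each layer a skip connection with one scalar weight.

### 3.3. Hölder Function

**Definition 3.2.** Let $\beta>0$ and $\kappa=\lceil\beta\rceil-1$. The Hölder ball $\mathcal C^{\beta,1}$ consists of the functions $f$ on $\Omega$ with $\|f\|_{C^\kappa}\le1$ and
$$|\partial^\nu f(x)-\partial^\nu f(y)|\le\|x-y\|_\infty^{\beta-\kappa}\qquad(|\nu|=\kappa).$$

Other radii follow by scaling the output layer. A *continuous selection* is a map $f\mapsto\theta(f)$ on $\mathcal C^{\beta,1}$ that is continuous for the uniform norm. For an integer $0\le s<\beta$, define
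$$e_s(\mathcal S)=\inf_{\theta(\cdot)\text{ continuous}}\ \sup_{f\in\mathcal C^{\beta,1}}\|f-nn_{\theta(f)}\|_{C^s}.$$

We use two classical facts.

**Lemma 3.3** (Jackson). *Let $f\in\mathcal C^{\beta,1}$, $n\ge0$ and $0\le s<\beta$. Some polynomial of total degree at most $n$ is within $C(n+1)^{s-\beta}$ of $f$ in $C^s(\Omega)$. The same holds for a real $2\pi$-periodic trigonometric polynomial of degree at most $n$ in each variable, bounded by $C$ on $\mathbb R^d$. Both can be chosen continuously in $f$.*

The estimates follow by extending $f$ (Stein, 1970, Ch. VI) and applying the periodic Jackson theorem (Timan, 1963, Ch. V). In the algebraic case one first substitutes $x_i=2\cos\vartheta_i$. The ball is compact in $C^s$, so a partition of unity makes the choice continuous at the cost of a factor 2.

**Lemma 3.4** (Auerbach). *A compact set spanning a $k$-dimensional space contains $k$ elements of which all its elements are linear combinations with coefficients in $[-1,1]$. Consequently, every $k$-dimensional subspace of $\mathbb R^n$ has a basis $(v^j)_{j\in F}$, indexed by a set $F$ of $k$ coordinates, with $v^j_{j'}=\delta_{jj'}$ for $j,j'\in F$ and $\|v^j\|_\infty\le1$.*

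*Proof.* Choose $k$ elements of maximal absolute determinant and use Cramer's rule. For the second statement, apply the first to the coordinate functionals and take the dual basis. ∎

## 4. Approximation Theorems for Structured Swish Networks

**Theorem 4.1.** *Let $\mathcal S$ be admissible with $P\ge100dN$. For every $\beta>0$ and every integer $0\le s<\beta$,*
$$cP^{-(\beta-s)/d}\le e_s(\mathcal S)\le CP^{-(\beta-s)/d}.$$
*Moreover, every polynomial of total degree at most $4^{-d}(P/128)^{1/d}$ is a limit of $\mathcal S$-networks, with all derivatives, uniformly on $\Omega$.*

The proof uses iterated limits and gives no control of the weights. The next theorem provides it.

**Theorem 4.2.** *There is $C_1=C_1(d,\beta)$ such that the following holds for every admissible $\mathcal S$ with $P\ge C_1N\log^{d+2}N$.*

*(i) There is a continuous selection such that, for all $f\in\mathcal C^{\beta,1}$,*
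$$\|f-nn_{\theta(f)}\|_\infty\le C\Big(\frac{P}{\log^{2d+2}N}\Big)^{-\beta/d},\qquad \|\theta(f)\|_\infty\le N^{C\log N}.$$
*If all $\mathcal S_\ell$ are the same mask, then $\|\theta(f)\|_\infty\le N^C$.*

*(ii) For every $B\ge1$,*
$$\sup_{f\in\mathcal C^{\beta,1}}\ \inf_{\|\theta\|_\infty\le B}\|f-nn_\theta\|_\infty\ge c\,\big(PL\log(NB)\big)^{-\beta/d}.$$

Part (i) rests on a statement of linear algebra.

**Theorem 4.3** (Dense minors). *Let $N\ge2$ and $H=1+\log N$. Let $\mathcal Z$ be a linear space of real matrices with at most $N$ rows and at most $N$ columns, of dimension $q\ge128NH^2$. There are a set $\mathcal R_0$ of $m$ rows and disjoint sets of columns $J_1,\dots,J_K$, with*
$$mK\ge\frac q{512H^2},$$
*such that the map*
$$\pi:\mathcal Z\to\mathbb R^{\mathcal R_0\times[K]},\qquad \pi(Z)_{ai}=\sum_{j\in J_i}Z_{aj},$$
*is onto. It has a linear right inverse of norm at most $N^{C\log N}$ with respect to $\|\cdot\|_\infty$, where $C$ is absolute. If $\mathcal Z$ is a mask, the norm is at most $2N^2$.*

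Most structures used in practice are linear, or become linear when one factor is frozen.

**Corollary 4.4.** *Consider Swish networks with two hidden layers whose $W\times W$ hidden matrix belongs to one of the families below. If $P\ge200dW$, the best worst-case $C^s$ error on $\mathcal C^{\beta,1}$, $s<\beta$, with continuous selection of the stored parameters has exact order $P^{-(\beta-s)/d}$.*

| Family | Stored parameters | $P$ |
|---|---|---|
| Rank at most $r\le W$ | $2Wr$ | $Wr$ |
| Any mask with $p$ positions | $p$ | $p$ |
| Any weight sharing with $p$ nonempty groups | $p$ | $p$ |
| A $k\times k$ grid of circulant blocks | $kW$ | $kW$ |
| Displacement rank at most $r\le W$, for an invertible displacement operator | $2Wr$ | $Wr$ |
| Sums of $r\le W$ Kronecker products of $\sqrt W\times\sqrt W$ factors | $2Wr$ | $Wr$ |
| Monarch matrices | $2W^{3/2}$ | $W^{3/2}$ |

*Remark 4.5* (Comparison with Li et al., 2025). At rank $\lfloor W/3\rfloor$, accuracy $\varepsilon$ is reached with two hidden layers of width $O(\varepsilon^{-d/(2\beta)})$. This is the square root of the width used by Li et al., whose depth also grows with $\beta$ and $d$. The mask with $r$ full columns has rank at most $r$, so Theorem 4.2 keeps the weights polynomial at a logarithmic cost. The corollary also gives the price of compression in this model. Reducing the rank from $W$ to $r\ge200d$ multiplies the worst-case uniform error by a factor of order $(W/r)^{\beta/d}$, and so does pruning to any $Wr$ positions.

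*Remark 4.6* (The hypotheses). Let $L=2$ and $d\ge2$, and take the mask with $d-1$ full columns. Then $P=(d-1)N/2$, and every network is constant along some direction, so the error does not tend to zero. The threshold $100dN$ is therefore sharp up to an absolute factor.

For $L\ge3$, take the mask $I\times J$ in every layer, where $I$ and $J$ are disjoint halves of $[W]$. Then $P=(L-1)W^2/4$ and every network is constant. Some condition such as admissibility is therefore necessary.

Finally, the mask $\{(a,j)\in[N]^2:aj\le N^{3/2}\}$ has dimension of order $N^{3/2}\log N$ and forces $mK\le N^{3/2}$. Thus Theorem 4.3 must lose a logarithm, and Theorem 4.1 needs a different proof.

*Remark 4.7* (Other activations). For $L=2$, the proof of Theorem 4.1 uses only that $e^z$ is a limit, with all derivatives, of functions $a_1\rho(a_2z+a_3)+a_4$. It therefore also covers sigmoid, tanh, softplus and GELU. Theorem 4.3 has a consequence for every activation. When $L=2$ and $\mathcal S_2$ satisfies its hypothesis, giving all neurons of $J_i$ the same parameters reproduces exactly every dense network with hidden widths $K$ and $m$.

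## 5. Proof Ideas

We divide the argument into five steps. All proofs are in Appendix A.

**Step 1: reducing any depth to two layers**

For $T\ge4$, put
$$\gamma=Te^{-T},\qquad E_T(z)=\frac{(1-z/T)\,e^z}{1+e^{z-T}}.$$
A direct calculation and the identity $\rho(z)-\rho(-z)=z$ (Li et al., 2025, Lemma 5.6) give
$$\rho(z-T)=-\gamma E_T(z),\qquad \rho(T-z)=T-z-\gamma E_T(z).\tag{1}$$
As $T\to\infty$, $E_T\to\exp$ locally uniformly with all derivatives. Uniformly in $T\ge4$,
$$|E_T^{(n)}(z)|\le C_n(1+|z|)e^z\quad(z\in\mathbb R),\qquad E_T'(z)\ge e^z/2\quad(z\le0).\tag{2}$$
The second bound follows from $E_T'=e^z\phi\,[(1-z/T)\phi-1/T]$, where $\phi=(1+e^{z-T})^{-1}$.

By (1), a neuron with a large bias transmits its input and adds a tiny exponential term to it. One neuron can thus serve both as a computing unit and as a register in the sense of Kidger & Lyons (2020).

Given $I,J\subset[W]$, let $\mathcal R=\{2,\dots,L\}\times I$. For signs $\sigma\in\{\pm1\}^I$ and data $\xi=(Z,t,w,b)$ with $Z\in\mathbb R^{\mathcal R\times J}$, define the *reduced network*
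$$\Phi_E(x)=\sum_{a=(\ell,i)\in\mathcal R}\sigma_iE(z_a(x)),\qquad z=Zh+t,\qquad h_j(x)=\rho(w_j\cdot x+b_j).\tag{3}$$

**Lemma 5.1.** *Let $\mathcal S$ be admissible with $P>N$. There are $I,J$ and a linear space $\mathcal Z\subset\mathbb R^{\mathcal R\times J}$ of dimension at least $(P-N)/4$ with the following property. For each $\sigma$ and $T\ge4$ there is a continuous map $\xi\mapsto\theta_T(\xi)$, defined for $Z\in\mathcal Z$, such that:*

*(a) As $T\to\infty$, $nn_{\theta_T(\xi)}\to\Phi_{\exp}$ in every $C^s(\Omega)$, uniformly for $\xi$ in compact sets.*

*(b) If $G\ge\max\{N,\|\xi\|_\infty\}$, all $z_a\le1$ on $\Omega$, and $\gamma\le G^{-C_2}$, then*
$$\|nn_{\theta_T(\xi)}-\Phi_{E_T}\|_\infty\le\gamma G^{C_2},\qquad\|\theta_T(\xi)\|_\infty\le\gamma^{-5}.$$

*Here $C_2=C_2(d)$. If all $\mathcal S_\ell$ are the same mask, then $\mathcal Z$ is a mask.*

**Step 2: producing a linear space of exponentials**

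Consider a family $(g_\xi)$ of smooth functions indexed by a finite-dimensional vector space. Call it *reachable* if, for every compact set of indices, every $s$ and every $\eta>0$, there is a continuous map $\xi\mapsto\theta(\xi)$ on that set with $\|nn_{\theta(\xi)}-g_\xi\|_{C^s}\le\eta$. Reachability is preserved by continuous substitutions in the index. It is also preserved by limits that hold in every $C^s$, uniformly on compact sets of indices.

**Lemma 5.2.** *Under the assumptions of Theorem 4.1, there is a set $\Gamma\subset[N]\times[W]$ with $|\Gamma|\ge P/128$ such that, for all vectors $v_e,w_j\in\mathbb R^d$, the family*
$$\sum_{(e,j)\in\Gamma}\xi_{ej}\exp\big((v_e+w_j)\cdot x\big),\qquad\xi\in\mathbb R^\Gamma,$$
*is reachable.*

We spend $O(dN)$ dimensions to give the rows direct access to $x$, and pair the rows so that their leading terms cancel. Rescaling rows and columns then turns the remaining space into the mask of its pivots. This last device is the standard degeneration to an initial subspace (Eisenbud, 1995, Ch. 15).

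**Step 3: passing from exponentials to polynomials**

**Lemma 5.3.** *For every finite nonempty set $\Gamma$ of pairs, there are $v_e,w_j\in\mathbb R^d$ such that no nonzero polynomial of total degree at most $4^{-d}|\Gamma|^{1/d}$ vanishes on $\{v_e+w_j:(e,j)\in\Gamma\}$.*

Shrinking these frequencies to zero produces all polynomials of that degree, as in de Boor & Ron (1990) and Mhaskar (1996). This gives the upper bound in Theorem 4.1.

**Step 4: controlling the weights**

For Theorem 4.2 we replace Steps 2 and 3 by Theorem 4.3 and two quantitative lemmas. In both, $k,n\ge1$ are integers and $0<\eta<1/2$.

**Lemma 5.4.** *There are at most $(Ck\log(k/\eta))^d$ neurons $\rho(w\cdot x+b)$ such that every function $\cos(\nu\cdot x+\varphi)$ with $\|\nu\|_\infty\le k$ is within $\eta$ on $\Omega$ of a linear combination of them. The parameters of the neurons and the coefficients are at most $Ck/\eta$ in absolute value.*

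**Lemma 5.5.** *There are $0<\lambda\le Cn^2$ and a set $\mathcal G\subset\mathbb R^d$ of at most $(Cn\log(n/\eta))^d$ points with the following property. Let $\Psi(\vartheta)=\lambda\sum_{l=1}^d(\cos\vartheta_l-1)$. For every $T\ge4$ and every $\nu\in\mathbb Z^d$ with $\|\nu\|_\infty\le n$, there are complex numbers $a_{\nu\zeta}$ such that*
$$\sup_{\vartheta\in\mathbb R^d}\Big|e^{\mathrm i\nu\cdot\vartheta}-\sum_{\zeta\in\mathcal G}a_{\nu\zeta}E_T'(\Psi(\vartheta-\zeta))\Big|\le\eta,\qquad\sum_\zeta|a_{\nu\zeta}|\le Cn^d.$$

The first layer supplies frequencies up to $k$, and the later layers supply multiples of $k$ up to $kn$. Their products give all frequencies up to $kn$, in the manner of Paterson & Stockmeyer (1973).

**Step 5: lower bounds**

These follow from the Borsuk–Ulam argument of DeVore et al. (1989) and a standard covering argument.

## 6. Conclusion

For admissible linear structures with at least $100d$ free weights per neuron, the dimension alone determines the order of approximation of Hölder balls under continuous selection. A difference between two such compression schemes must therefore come from other sources, such as constants, training, or more special targets. It remains open whether polynomial weights suffice for every admissible structure, and which structures share the faster discontinuous rates of very deep dense networks.

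## References

- Chen, W., Wilson, J., Tyree, S., Weinberger, K., and Chen, Y. Compressing neural networks with the hashing trick. ICML, 2015.
- Chen, Y., Li, A., Kim, J., and Lavaei, J. Structural correspondence and universal approximation in diagonal plus low-rank neural networks. arXiv:2605.05659, 2026.
- Dao, T., et al. Monarch: Expressive structured matrices for efficient and accurate training. ICML, 2022.
- de Boor, C. and Ron, A. On multivariate polynomial interpolation. *Constr. Approx.* 6, 1990.
- DeVore, R., Howard, R., and Micchelli, C. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.
- Eisenbud, D. *Commutative Algebra with a View Toward Algebraic Geometry.* Springer, 1995.
- Gadhikar, A., Mukherjee, S., and Burkholz, R. Why random pruning is all we need to start sparse. ICML, 2023.
- Kidger, P. and Lyons, T. Universal approximation with deep narrow networks. COLT, 2020.
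- Li, Z., Li, H., Wang, J., and Tang, K. Approximation to smooth functions by low-rank Swish networks. ICML, 2025.
- Liu, Y., Jiao, S., and Lim, L.-H. LU decomposition and Toeplitz decomposition of a neural network. arXiv:2211.13935, 2022.
- Liu, Y., Wang, Z., Wu, L., and Zhang, S. Smoothness adaptivity in constant-depth neural networks: Optimal rates via smooth activations. arXiv:2602.19691, 2026.
- Mhaskar, H. N. Neural networks for optimal approximation of smooth and analytic functions. *Neural Comput.* 8, 1996.
- Nagler, T. Optimal approximation of smooth functions by ReLU neural networks. arXiv:2610.22693, 2026.
- Odlyzko, A. M. On subspaces spanned by random selections of ±1 vectors. *J. Combin. Theory A* 47, 1988.
- Paterson, M. and Stockmeyer, L. On the number of nonscalar multiplications necessary to evaluate polynomials. *SIAM J. Comput.* 2, 1973.
- Schwartz, J. T. Fast probabilistic algorithms for verification of polynomial identities. *J. ACM* 27, 1980.
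- Stein, E. M. *Singular Integrals and Differentiability Properties of Functions.* Princeton, 1970.
- Timan, A. F. *Theory of Approximation of Functions of a Real Variable.* Pergamon, 1963.
- Yarotsky, D. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.
- Yarotsky, D. Optimal approximation of continuous functions by very deep ReLU networks. COLT, 2018.
- Zhang, S. Sharp approximation rates for neural networks with affine latent parameterizations. arXiv:2608.31157, 2026.
- Zhao, L., et al. Theoretical properties for neural networks with weight matrices of low displacement rank. ICML, 2017.

## A. Technical Proofs

### A.1. Reducing Any Depth to Two Layers

*Proof of Lemma 5.1.* For $L=2$, take $I=J=[W]$ and $\mathcal Z=\mathcal S_2$. By (1), the network with hidden matrix $Z$, second bias $t-T\mathbf 1$ and output weights $-\sigma/\gamma$ equals $\Phi_{E_T}$. Both claims follow. Assume now that $L\ge3$.

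**The space.** Choose a basis of each $\mathcal S_\ell$ by Lemma 3.4. At least $P-N$ of the indexing positions are off the diagonal. For a uniformly random partition $[W]=I\sqcup J$, each of them lies in $I\times J$ with probability $1/4$. Fix a partition for which at least $(P-N)/4$ do.

Let $\mathcal S'_\ell$ be the span of the basis elements indexed by positions in $I\times J$. Every $B\in\mathcal S_\ell'$ satisfies $\|B\|_\infty\le W^2\|B|_{I\times J}\|_\infty$. For $B_\ell\in\mathcal S'_\ell$, put
$$\Sigma_1=0,\qquad\Sigma_\ell=B_2+\dots+B_\ell,\qquad Z^{(\ell)}=\Sigma_\ell|_{I\times J}.$$
Let $\mathcal Z$ consist of the matrices obtained by stacking $Z^{(2)},\dots,Z^{(L)}$. Then $Z$ determines the $B_\ell$ linearly, with $\|B_\ell\|_\infty\le2W^2\|Z\|_\infty$, and $\dim\mathcal Z\ge(P-N)/4$. If all $\mathcal S_\ell$ are the same mask, so are all $\mathcal S'_\ell$, and $\mathcal Z$ is a mask.

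**The network.** Let $y_1$ equal $h$ on $J$ and $0$ on $I$. Let $t^{(\ell)}\in\mathbb R^W$ equal $t_{(\ell,i)}$ at $i\in I$ and $-\gamma^{-3}$ on $J$, and put $o_\ell=T\mathbf 1-t^{(\ell)}$. Layer 2 has matrix $A_2=-\gamma^{-2}\mathrm{Id}-B_2$ and bias $o_2$. Layer $\ell\ge3$ has matrix $A_\ell=\mathrm{Id}+\gamma^2B_\ell$ and bias $o_\ell-A_\ell o_{\ell-1}$. By admissibility, $A_\ell\in\mathcal S_\ell$.

Set $u_1=\gamma^{-2}y_1$, and $u_\ell=o_\ell-y_\ell$ for $\ell\ge2$. The second identity in (1) gives the exact recursion
$$u'_\ell=(\mathrm{Id}+\gamma^2B_\ell)u_{\ell-1},\qquad u_\ell=u'_\ell+\gamma E_T(u'_\ell+t^{(\ell)}).$$
Define $r_\ell$ by $u_\ell=\gamma^{-2}y_1+\Sigma_\ell y_1+\gamma r_\ell$, and define $r'_\ell$ from $u'_\ell$ by the same formula. Then $r_1=0$ and
$$
\begin{aligned}
r'_\ell&=r_{\ell-1}+\gamma B_\ell(\Sigma_{\ell-1}y_1+\gamma r_{\ell-1}),\\
r_{\ell,i}&=r'_{\ell,i}+E_T\big(z_{(\ell,i)}+\gamma r'_{\ell,i}\big)&&(i\in I),\\
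r_{\ell,j}&=r'_{\ell,j}+E_T\big(u'_{\ell,j}-\gamma^{-3}\big)&&(j\in J).
\end{aligned}\tag{4}
$$
As output we take the following affine function of $y_L$:
$$\gamma^{-1}\sigma^\top\big(u_L|_I-\gamma^2Z^{(L)}u_L|_J\big)=\sigma^\top r_L|_I-\gamma\,\sigma^\top Z^{(L)}(\Sigma_Ly_1+\gamma r_L)|_J.\tag{5}$$
All parameters are continuous in $\xi$.

**Part (a).** We show by induction that, in every $C^s$, $r_{\ell,i}\to\sum_{k=2}^\ell\exp(z_{(k,i)})$ for $i\in I$ and $r_{\ell,j}\to0$ for $j\in J$. The first line of (4) gives $r_\ell'-r_{\ell-1}\to0$, and the second gives the claim on $I$. In the third line, the argument of $E_T$ is $-\gamma^{-3}+O(\gamma^{-2})$ and its derivatives are $O(\gamma^{-2})$. By (2), that term tends to zero with all derivatives. Now use (5).

**Part (b).** The number $G_1=(d+1)G^3$ bounds $N$ and the entries of $y_1$ and of all $B_\ell$. Hence $B_\ell$ and $\Sigma_\ell$ have operator norm at most $G_1^2$ for $\|\cdot\|_\infty$. By taking $C_2$ large, we make $\gamma G_1^6$ smaller than any prescribed constant.

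By (2), $E_T$ and $E_T'$ are bounded on $(-\infty,2]$ by an absolute constant $C_*$. We show by induction that $\|r_\ell\|_\infty\le(C_*+1)\ell$. If this holds for $\ell-1$, then
$$\|r'_\ell-r_{\ell-1}\|_\infty\le2\gamma G_1^5\le1,\qquad\gamma\|r'_\ell\|_\infty\le C\gamma L\le1,\qquad\|u'_\ell\|_\infty\le\gamma^{-3}/2.$$
All arguments of $E_T$ in (4) are therefore at most 2, which proves the bound for $\ell$. The same estimates give
$$|r_{\ell,i}-r_{\ell-1,i}-E_T(z_{(\ell,i)})|\le C\gamma G_1^5\qquad(i\in I).$$
Sum over $(\ell,i)$ and use (5). The total error is at most $C\gamma G_1^6\le\gamma G^{C_2}$.

Finally, all matrix entries and output weights are at most $2\gamma^{-2}$. The hidden biases are at most $C\gamma^{-3}$, and the output bias is at most $2W\gamma^{-4}$. Each of these is at most $\gamma^{-5}$. ∎

### A.2. Producing a Linear Space of Exponentials

*Proof of Lemma 5.2.* Take $\mathcal Z$ from Lemma 5.1 and put $q=\dim\mathcal Z$. The family $\Phi_{\exp}$ is reachable for each $\sigma$. Given $\mu_j,\alpha_a>0$, set $b_j=\log\mu_j-T$, replace $Z$ by $-Z/\gamma$, replace $t_a$ by $t_a+\log\alpha_a$, and let $T\to\infty$. By (1), the family
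$$\sum_{a=(\ell,i)}\sigma_i\alpha_a\exp\Big(t_a+\sum_{j\in J}Z_{aj}\mu_je^{w_j\cdot x}\Big),\qquad(Z,t)\in\mathcal Z\times\mathbb R^{\mathcal R},\tag{6}$$
is reachable. A further limit allows $\alpha_a=0$.

**Direct access to the input.** Split $J=J_0\sqcup J_1$ uniformly at random. Call a row *good* if at least $d$ of its pivots are in $J_0$, and let $\mathcal R_1$ be the set of good rows. A pivot in a row with at least $2d$ pivots lies in $\mathcal R_1\times J_1$ with probability at least $1/4$. We may therefore fix a split with at least $(q-2dN)/4$ pivots in $\mathcal R_1\times J_1$.

For vectors $(w_j)_{j\in J_0}$, define
$$\mathcal T:\mathcal Z\to(\mathbb R^d)^{\mathcal R_1},\qquad(\mathcal TZ)_a=\sum_{j\in J_0}Z_{aj}w_j.$$
For a good row $a$, consider the members of $\mathcal Z$ that vanish on all earlier rows. Their entries at the pivots of row $a$ are arbitrary. So $Z\mapsto(\mathcal TZ)_a$ maps them onto $\mathbb R^d$ if the $w_j$ are the standard basis vectors at $d$ pivot columns of row $a$ and zero elsewhere.

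Surjectivity is the nonvanishing of some minor, which is a polynomial in $(w_j)$. It therefore holds for all good rows at once when $(w_j)_{j\in J_0}$ is generic. Fix such vectors. Solving row by row shows that $\mathcal T$ is onto.

For $j\in J_0$, use the frequency $\delta w_j$ and the factor $\mu_j=1/\delta$ in (6). Take $t_a=-\delta^{-1}\sum_{j\in J_0}Z_{aj}$ and let $\delta\to0$. We find that
$$\sum_{a=(\ell,i)\in\mathcal R_1}\sigma_i\alpha_a\exp\Big((\mathcal TZ)_a\cdot x+\sum_{j\in J_1}Z_{aj}\mu_je^{w_j\cdot x}\Big),\qquad Z\in\mathcal Z,\tag{7}$$
is reachable. Since $\ker\mathcal T$ has codimension at most $dN$, its restriction $\mathcal K$ to $\mathcal R_1\times J_1$ satisfies
$$\dim\mathcal K\ge(q-2dN)/4-dN.$$

**Pairing the rows.** For each $\ell$, join the good rows $(\ell,i)$ into a path. Map each member of $\mathcal K$ to the array of its row differences along all edges. A matrix in the kernel has equal rows along each path, so the kernel has dimension at most $(L-1)W\le N$. Hence at least $\dim\mathcal K-N$ entries of the array can be prescribed independently.

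The edges split into two matchings, and one of them carries at least half of these entries. The two ends of an edge have different indices $i$, so a uniformly random $\sigma$ gives them opposite signs with probability $1/2$. We can thus fix $\sigma$ and disjoint pairs of good rows $(e^+,e^-)$, numbered $e=1,2,\dots$ and carrying the signs $+1$ and $-1$, such that
$$\mathcal D=\big\{(\Delta_{e^+j}-\Delta_{e^-j})_{e,\ j\in J_1}:\Delta\in\ker\mathcal T\big\}$$
has dimension at least
$$\frac{\dim\mathcal K-N}4\ge\frac{P-(24d+17)N}{64}\ge\frac P{128}.$$
The space $\mathcal D$ does not depend on $(w_j)_{j\in J_1}$.

Given vectors $v_e$, choose $Z^0\in\mathcal Z$ with $(\mathcal TZ^0)_{e^\pm}=v_e$. In (7), put $Z=Z^0+\Delta/\tau$ with $\Delta\in\ker\mathcal T$, and replace $\mu_j$ by $\tau^2\mu_j$. Give the rows $e^\pm$ the common weight $\alpha_e/\tau$ and all other rows the weight zero. The exponent in row $e^\pm$ is
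$$v_e\cdot x+\tau\sum_{j\in J_1}\Delta_{e^\pm j}\,\mu_j\exp(w_j\cdot x)+O(\tau^2).$$
The terms of order $1/\tau$ cancel within each pair. Let $\tau\to0$, and choose $\Delta$ linearly in terms of its array of differences. It follows that
$$\sum_{e,j}\alpha_e\mu_jD_{ej}\exp\big((v_e+w_j)\cdot x\big),\qquad D\in\mathcal D,\tag{8}$$
is reachable for all positive $\alpha_e,\mu_j$.

**Degeneration to a mask.** Let $\Gamma$ be the set of pivots of $\mathcal D$. For $g\in\Gamma$, choose $D^g\in\mathcal D$ whose first nonzero entry is a 1 at $g$. The function $n(e,j)=We+j$ is strictly increasing in the order of positions. In (8), take
$$\alpha_e=\delta^{We},\qquad\mu_j=\delta^j,\qquad D=\sum_{g\in\Gamma}\xi_g\,\delta^{-n(g)}D^g.$$
As $\delta\to0$, the coefficient $\alpha_e\mu_jD_{ej}$ tends to $\xi_{ej}$ on $\Gamma$ and to zero elsewhere. ∎

### A.3. Passing to Polynomials

*Proof of Lemma 5.3.* Let $p=|\Gamma|$ and $M=\lceil p^{1/d}\rceil$. Draw all $v_e,w_j$ independently and uniformly from $\{0,\dots,M-1\}^d$. Two distinct pairs have the same sum with probability at most $M^{-d}$. The expected number of ordered coincidences, including the trivial ones, is thus at most $2p$. For some outcome, Cauchy–Schwarz shows that there are at least $p/2$ distinct sums.

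These sums lie in $\{0,\dots,2M-1\}^d$. By the Schwartz–Zippel lemma (Schwartz, 1980), a nonzero polynomial of degree at most $n$ has at most $n(2M)^{d-1}$ zeros in that grid. For $n\le4^{-d}p^{1/d}$, this number is at most $p/4$. ∎

*Proof of the upper bound and the polynomial statement in Theorem 4.1.* Take $\Gamma$ from Lemma 5.2, and let $X$ be the set of sums from Lemma 5.3. Put $n=\lfloor4^{-d}(P/128)^{1/d}\rfloor$. The monomials of degree at most $n$ are linearly independent on $X$. So there are numbers $a_{\nu\zeta}$ with
$$\sum_{\zeta\in X}a_{\nu\zeta}\,\zeta^{\nu'}=\nu!\,\delta_{\nu\nu'}\qquad(|\nu|,|\nu'|\le n).$$
Taylor expansion gives, in every $C^s(\Omega)$,
$$\tau^{-|\nu|}\sum_{\zeta\in X}a_{\nu\zeta}\,e^{\tau\zeta\cdot x}=x^\nu+O(\tau).$$
Apply Lemma 5.2 to $\tau v_e$ and $\tau w_j$, and let $\tau\to0$. The family of all polynomials of degree at most $n$ is reachable. The continuous choice in Lemma 3.3 has compact range, so
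$$e_s(\mathcal S)\le C(n+1)^{s-\beta}\le CP^{-(\beta-s)/d}.\qquad∎$$

### A.4. Finding a Dense Minor

*Proof of Theorem 4.3.* Put $\Lambda_0=16N^8$ and $h_0=1+\log(1+\Lambda_0)$. Define $\Lambda$ by $\log(1+\Lambda)=5Hh_0$, so that $\Lambda\le N^{C\log N}$.

**Choosing the rows.** Equip $\mathcal Z$ with the Frobenius inner product. Let $Q_a$ be the positive semidefinite operator on $\mathcal Z$ with $\langle Q_aZ,Z\rangle=\|Z_a\|_2^2$. Then $\sum_aQ_a=\mathrm{Id}$. For a set $X$ of rows, put
$$M_X=\mathrm{Id}+\Lambda\sum_{a\in X}Q_a.$$
For $a\in X$, let $\lambda_1,\dots,\lambda_q\in[0,\Lambda]$ be the eigenvalues of $\Lambda M_{X\setminus a}^{-1/2}Q_aM_{X\setminus a}^{-1/2}$. Let $k(a,X)$ count those that exceed $\Lambda_0$, and put
$$\tau(a,X)=\sum_l\frac{\lambda_l}{1+\lambda_l}=\operatorname{tr}(\Lambda Q_aM_X^{-1}).$$
The trace formula gives $\sum_{a\in X}\tau(a,X)\le q$. Since $\log(1+\lambda)\le\frac\lambda{1+\lambda}(1+\log(1+\lambda))$ for $\lambda\ge0$,
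$$\log\frac{\det M_X}{\det M_{X\setminus a}}=\sum_l\log(1+\lambda_l)\le k(a,X)\log(1+\Lambda)+h_0\,\tau(a,X).\tag{9}$$

We claim that, for some nonempty $X$, at least half of its rows satisfy $k(a,X)\ge q/(2H|X|)$. Suppose not. By Markov's inequality, every nonempty $X$ then contains a row with both $k(a,X)<q/(2H|X|)$ and $\tau(a,X)\le2q/|X|$. Start with all rows and delete such rows one at a time. Summing (9) and using $\sum_{n\le N}1/n\le H$ gives
$$q\log(1+\Lambda)\le\tfrac12q\log(1+\Lambda)+2qHh_0=\tfrac9{10}q\log(1+\Lambda),$$
a contradiction.

Fix such an $X$. Let $\mathcal R_0$ be the set of its rows that satisfy the claimed inequality, and put $m=|\mathcal R_0|$ and $k=\lceil q/(2H|X|)\rceil$. Then $k\ge64H$ and $mk\ge q/(4H)$. For each $a\in\mathcal R_0$, the large eigenvalues provide a $k$-dimensional subspace $\mathcal V_a\subset\mathcal Z$ on which
$$\|Z\|_2^2+\Lambda\sum_{a'\in X\setminus a}\|Z_{a'}\|_2^2\le\frac\Lambda{\Lambda_0}\|Z_a\|_2^2.\tag{10}$$
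In particular, $Z\mapsto Z_a$ is injective on $\mathcal V_a$, and $k\le N$. Lemma 3.4 gives a set $F_a$ of $k$ columns and a basis $(Z^{a,j})_{j\in F_a}$ of $\mathcal V_a$. Row $a$ of $Z^{a,j}$ has entries in $[-1,1]$ and equals the $j$th unit vector on $F_a$.

**Choosing the columns.** Put $K=\lfloor k/(64H)\rfloor\ge1$, so that $mK\ge q/(512H^2)$. Independently place each column in $J_i$ with probability $1/(2K)$ for each $i\in[K]$, and discard it with probability $1/2$. Define
$$g^{a,i}=\big(\pi(Z^{a,j})_{ai}\big)_{j\in F_a}\in\mathbb R^{F_a}.$$
We show that, with positive probability,
$$\operatorname{dist}_\infty\big(g^{a,i},\ \operatorname{span}\{g^{a,i'}:i'\ne i\}\big)\ge\frac1{2K}\qquad\text{for all }a,i.\tag{11}$$
The argument is a quantitative form of that of Odlyzko (1988).

Fix $a$ and $i$, and condition on the sets $J_{i'}$ with $i'\ne i$. Let $F$ consist of the columns of $F_a$ outside these sets. By Hoeffding's inequality, $|F|\ge k/4$ except with probability $e^{-k/8}$. Condition also on the placement of all columns outside $F$. Then $g^{a,i}|_F=g+\chi$, where $g$ is fixed and the $\chi_j$ are independent Bernoulli variables with mean $1/(K+1)$.

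Let $V\subset\mathbb R^F$ be the span of the restrictions of the other $g^{a,i'}$. By Lemma 3.4, there is $F'\subset F$ with $|F'|\le K-1$ such that all $v\in V$ satisfy fixed relations
$$v_j=\sum_{j'\in F'}\alpha_{jj'}v_{j'},\qquad|\alpha_{jj'}|\le1.$$
If $g+\chi$ is at distance less than $1/(2K)$ from $V$, it satisfies these relations with error less than $1/2$. Given $\chi|_{F'}$, this leaves at most one value for each remaining $\chi_j$. The probability is therefore at most
$$\Big(1-\frac1{K+1}\Big)^{k/4-K}\le e^{-k/(16K)}\le e^{-4H}.$$
Since $N^2(e^{-k/8}+e^{-4H})<1$, some choice of the $J_i$ satisfies (11).

**The right inverse.** By (11) and duality, there is $u\in\mathbb R^{F_a}$ with $\|u\|_1\le2K$ and $\langle u,g^{a,i'}\rangle=\delta_{ii'}$. Put $Y^{a,i}=\sum_ju_jZ^{a,j}$. Row $a$ of $\pi(Y^{a,i})$ is the $i$th unit vector, and row $a$ of $Y^{a,i}$ has entries at most $2N$. By (10), all other rows of $\pi(Y^{a,i})$ have entries at most $2N^2\Lambda_0^{-1/2}=1/(2N^2)$, and $\|Y^{a,i}\|_2\le\sqrt\Lambda$.

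The linear map $\mathcal Y(D)=\sum_{a,i}D_{ai}Y^{a,i}$ thus satisfies $\|\pi\mathcal Y-\mathrm{Id}\|\le1/2$. Hence $\mathcal Y(\pi\mathcal Y)^{-1}$ is a right inverse of norm at most $2N^2\sqrt\Lambda$.

For a mask, the $Q_a$ are coordinate projections, and the members of $\mathcal V_a$ are supported on row $a$. Then $\mathcal Y$ is itself a right inverse, of norm at most $2N^2$. ∎

### A.5. Approximating with Bounded Weights

*Proof of Lemma 5.4.* The function $\psi(z)=\rho(z+1)-2\rho(z)+\rho(z-1)$ is even, decays exponentially and has integral 1. Fix $a>0$ such that $\hat\psi(a):=\int\psi(z)\cos(az)\,dz\ge1/2$. Then
$$\cos(\nu\cdot x+\varphi)=\frac1{\hat\psi(a)}\int\cos(ab+\varphi)\,\psi(\nu\cdot x/a-b)\,db.$$
Truncating to $|b|\le Ck/\eta$ changes the value by at most $\eta/2$ on $\Omega$. What remains is an integral, of total mass at most $Ck/\eta$, over the compact family of neurons with $\|w\|_\infty\le k/a$ and $|b|\le Ck/\eta$.

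On the strip $|\operatorname{Im}z|\le1$, the function $\rho$ is analytic and $|\rho(z)|\le|z|$. Each neuron in the family is thus analytic and bounded by $Ck/\eta$ on a product of Bernstein ellipses with parameter $1+c/k$. Truncating its tensor Chebyshev series at degree $D$ in each variable gives an error of at most
$$\eta'=C(k/\eta)\,k^de^{-cD/k}.$$

Apply Lemma 3.4 to the compact set of truncations. We obtain at most $(D+1)^d$ neurons such that every neuron in the family is within $(1+(D+1)^d)\eta'$ of a combination of them. The coefficients lie in $[-1,1]$ and depend linearly on the truncation. Integrate these combinations. For $D=\lceil C'k\log(k/\eta)\rceil$ with $C'$ large, the additional error is at most $\eta/2$. ∎

*Proof of Lemma 5.5.* Let $\chi=E_T'\circ\Psi$, an even periodic function. By (2), $e^\Psi/2\le\chi\le Ce^{\Psi/2}$. On $[-\pi,\pi]^d$, the function $-\Psi(\vartheta)$ is comparable to $\lambda\|\vartheta\|_2^2$. For $\lambda\ge1$ it follows that
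$$\int\chi\ge c\lambda^{-d/2},\qquad\int\|\vartheta\|_2^2\,\chi\le C\lambda^{-d/2-1}.$$
Take $\lambda=C'n^2$ with $C'$ large. Since $\cos z\ge1-z^2/2$, the Fourier coefficients satisfy $\hat\chi(\nu)\ge cn^{-d}$ for $\|\nu\|_\infty\le n$.

If $\|\operatorname{Im}\vartheta\|_\infty\le c/n$, then $\operatorname{Re}\Psi\le1$ and $|\Psi|\le Cn^2$. There $\chi$ is analytic and bounded by $Cn^2$, uniformly in $T\ge4$. Hence $|\hat\chi(\mu)|\le Cn^2e^{-c\|\mu\|_1/n}$ for all $\mu\in\mathbb Z^d$.

Let $\mathcal G=(2\pi/M)\{0,\dots,M-1\}^d$. Then
$$M^{-d}\sum_{\zeta\in\mathcal G}e^{\mathrm i\nu\cdot\zeta}\chi(\vartheta-\zeta)=\sum_{\mu\equiv\nu\ (\mathrm{mod}\ M)}\hat\chi(\mu)e^{\mathrm i\mu\cdot\vartheta}.$$
The terms with $\mu\ne\nu$ contribute at most $Cn^{d+2}e^{-cM/n}$. Take $M=\lceil C''n\log(n/\eta)\rceil$ with $C''$ large, and set $a_{\nu\zeta}=M^{-d}e^{\mathrm i\nu\cdot\zeta}/\hat\chi(\nu)$. ∎

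*Proof of Theorem 4.2(i).* Since $P\le N^2$, a large $C_1$ forces $N$ to be large. Apply Theorem 4.3 to the space $\mathcal Z$ of Lemma 5.1. We have $mK\ge cP/\log^2N$, $m\le N$ and $K\le W$. Therefore
$$m,K\ge cC_1\log^dN,\qquad m\ge3L.$$
Each $i\in I$ occurs in fewer than $L\le m/3$ rows of $\mathcal R_0$. Give the sign $+1$ to indices $i$, one at a time, until at least $m/3$ rows of $\mathcal R_0$ are positive. Give $-1$ to the remaining indices. Then at least $m/3$ rows have each sign.

Put
$$\tau=N^{-2\beta-6},\qquad\eta=\tau^2,\qquad k=\Big\lfloor\frac{K^{1/d}}{C'\log N}\Big\rfloor,\qquad n=\Big\lfloor\frac{m^{1/d}}{C'\log N}\Big\rfloor.$$
Choose $C'$ so that Lemma 5.4 uses at most $K$ neurons and Lemma 5.5 uses at most $m/3$ points. For $C_1$ large, $k,n\ge1$ and
$$cP/\log^{2d+2}N\le(kn)^d\le N^2.\tag{12}$$
Until the last paragraph, all estimates are uniform in $T\ge4$.

**Splitting the frequencies.** Let $g$ be the trigonometric polynomial of degree at most $kn$ from Lemma 3.3, so that $\|f-g\|_\infty\le C(kn)^{-\beta}$. Its coefficients have absolute sum at most $CN^2$. Division with remainder gives
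$$g(x)=\sum_{\|\nu\|_\infty\le n}e^{\mathrm ik\nu\cdot x}g_\nu(x),$$
where each $g_\nu$ has frequencies in $\{0,\dots,k-1\}^d$. Put
$$\Psi_\zeta(x)=\Psi(kx-\zeta),\qquad p_\zeta=\operatorname{Re}\sum_\nu a_{\nu\zeta}g_\nu.$$
These are real trigonometric polynomials of degree at most $k$, and $\Psi_\zeta\le0$. The coefficients of each $\Psi_\zeta$ have absolute sum at most $CN^2$. Those of all the $p_\zeta$ together have absolute sum at most $CN^3$.

By Lemma 5.5, $g$ is within $C\eta N^2$ of $\sum_\zeta E_T'(\Psi_\zeta)p_\zeta$. Taylor's formula and (2) then give
$$\Big\|g-\frac1\tau\sum_{\zeta\in\mathcal G}\big[E_T(\Psi_\zeta+\tau p_\zeta)-E_T(\Psi_\zeta)\big]\Big\|_\infty\le C\eta N^2+C\tau N^6\le CN^{-2\beta}.\tag{13}$$

**Building the reduced network.** Replace each function $\Psi_\zeta+\tau p_\zeta$ and $\Psi_\zeta$ by a combination of the neurons of Lemma 5.4. Do this linearly, with a fixed approximant for each sine and cosine. Each function changes by at most $C\eta N^3$, so it remains at most 1. The error in (13) grows by at most $C\eta N^4/\tau\le CN^{-2\beta}$.

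In (3), let $h_j$ be the $i$th neuron of Lemma 5.4 for all $j\in J_i$, and let all remaining $h_j$ be zero. Then $(Zh)_a$ is the combination of these neurons with coefficients $\pi(Z)_{ai}$. Using the right inverse of $\pi$, place the approximant of $\Psi_\zeta+\tau p_\zeta$ in a positive row and that of $\Psi_\zeta$ in a negative row. Set $t_a=0$ in these rows, and prescribe zero for the remaining entries of $\pi(Z)$.

The entries of $Z$ and $Zh$ are bounded by a number $G_0$, independent of $f$ and $T$, with $N^{2\beta+1}/\tau\le G_0\le N^{C\log N}$. If $\mathcal Z$ is a mask, we can take $G_0\le N^C$. Set $t_a=-2G_0$ in all unused rows. By (2), these rows contribute at most $CN/(\tau G_0)$ to $\Phi_{E_T}/\tau$. Thus
$$\|g-\Phi_{E_T}/\tau\|_\infty\le CN^{-2\beta}.$$

**Returning to the structure.** All $z_a$ are at most 1. We have $\max\{N,\|\xi\|_\infty\}\le G$, with $G=N^{C\log N}$ in general and $G=N^C$ for a mask. Now choose $T$ so that $\gamma=\tau N^{-2\beta}G^{-C_2}$. Apply Lemma 5.1(b), and divide the output layer by $\tau$.

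The resulting $\mathcal S$-network has parameters at most $\gamma^{-5}/\tau$, and they depend continuously on $f$. Its error is at most $C(kn)^{-\beta}+CN^{-2\beta}$. By (12), this is the stated bound. ∎

### A.6. Lower Bounds

Fix a nonzero smooth function $\psi$ with compact support in $(0,1)^d$. For an integer $M\ge1$ and $a\in[-1,1]^{M^d}$, put
$$f_a(x)=cM^{-\beta}\sum_{\mu\in\{0,\dots,M-1\}^d}a_\mu\,\psi(Mx-\mu).$$
The summands have disjoint supports. For $c$ small, $f_a\in\mathcal C^{\beta,1}$ and $\|f_a\|_{C^s}\ge c'M^{s-\beta}\|a\|_\infty$. Under the hypotheses of either theorem, the parameter space has dimension $P+(d+L+1)W+1\le2P$.

*Proof of the lower bound in Theorem 4.1.* More generally, let $\theta$ be any continuous map from $\mathcal C^{\beta,1}$ into a vector space of dimension at most $3P$. Take $M=\lfloor(3P)^{1/d}\rfloor+1$. By the Borsuk–Ulam theorem, $\theta(f_a)=\theta(-f_a)$ for some $a$ with $\|a\|_\infty=1$. One of the two functions $\pm f_a$ is then approximated with error at least $\|f_a\|_{C^s}\ge cP^{-(\beta-s)/d}$. ∎

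*Proof of Theorem 4.2(ii).* We have $|\rho(z)|\le|z|$ and $|\rho'|\le2$ on $\mathbb R$. By induction over the layers, $\theta\mapsto nn_\theta$ is $(NB)^{CL}$-Lipschitz on $\{\|\theta\|_\infty\le B\}$. This set is a ball in a normed space of dimension at most $2P$. For $0<\delta<1$, the networks can therefore be covered by $\exp(CP[L\log(NB)+\log(1/\delta)])$ uniform balls of radius $\delta$.

The $2^{M^d}$ functions $f_a$ with $a\in\{\pm1\}^{M^d}$ are $2c'M^{-\beta}$-separated. If each is within $c'M^{-\beta}/4$ of a network, then
$$M^d\le CP\,[L\log(NB)+\log M].$$
Since $P,L\le N^2$, this fails for $M=\lceil(C'PL\log(NB))^{1/d}\rceil$ with $C'$ large. ∎

*Proof of Corollary 4.4.* Masks, weight sharing and grids of circulant blocks are linear spaces of dimension $P$. For low rank and low displacement rank, freeze one factor at a matrix of rank $r$. For Kronecker sums, freeze the second factors at linearly independent matrices. For Monarch matrices, freeze one block-diagonal factor at the identity.

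In each case the remaining parameters are linear coordinates on a space of dimension $P$. Since $N=2W$, Theorem 4.1 gives the upper bound. The whole network stores at most $3P$ parameters, so the Borsuk–Ulam argument above gives the lower bound. ∎
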